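# A Short Proof of the Convergence Rate of Deflated Dynamics Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflated Dynamics Value Iteration (DDVI), introduced by Lee, Rakhsha, Ryu, and Farahmand, accelerates policy evaluation by removing the $s$ dominant eigenvalues of the transition matrix. Their main theorem gives its convergence rate for every relaxation parameter $0<\alpha\le1$, and is proved by two matrix calculations, one in a Jordan basis and one in a Schur basis. We prove the full theorem by a single short argument. After DDVI is written as an implicit recursion, each eigenvalue of its iteration matrix is found by solving a scalar linear equation. The proof covers Hotelling, Wielandt, and Schur deflation together, uses no canonical form, and shows that the rate is exact.

## 1 Introduction

Evaluating a policy $\pi$ in a discounted Markov decision process means solving the Bellman equation $V^\pi=r^\pi+\gamma PV^\pi$, where $P$ is the transition matrix of $\pi$. Value Iteration (VI) solves it with error $O(\gamma^k)$ after $k$ steps, so many steps are needed when the discount factor $\gamma$ is near $1$.

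Lee et al. (2025) proposed *Deflated Dynamics Value Iteration* (DDVI) to overcome this. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $P$ in order of nonincreasing modulus, DDVI splits off a low-rank matrix $E$ that carries $\lambda_1,\dots,\lambda_s$. Their main theorem says that, with relaxation parameter $\alpha$, the convergence factor is at most the largest modulus among the numbers

$$
\frac{1-\alpha}{1-\alpha\gamma\lambda_i}\quad(i\le s),\qquad\qquad 1-\alpha+\alpha\gamma\lambda_j\quad(j>s). \tag{1}
$$

We give a simpler proof of this theorem. To see where (1) comes from, we write the recursion for the error $e^k=V^k-V^\pi$ without solving for the new iterate:

$$
e^{k+1}=(1-\alpha)e^k+\alpha\gamma\big(Pe^k+E(e^{k+1}-e^k)\big). \tag{2}
$$

Suppose for illustration that $P$ and $E$ are diagonal in a common basis. In a deflated coordinate both act as $\lambda_i$, and the last term of (2) is $\alpha\gamma\lambda_ie_i^{k+1}$. In any other coordinate $E$ vanishes, and that term is $\alpha\gamma\lambda_je_j^k$. These two scalar recursions have the factors (1).

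In general, $P$ need not be diagonalizable or commute with $E$. Two classical ideas handle this. The first, from Young's (1954) analysis of successive over-relaxation (SOR), is to substitute $e^{k+1}=\mu e^k$ directly into the implicit recursion. The only matrix that then remains is $P+(\mu-1)E$. The second, familiar from the theorems of Brauer (1952) and Rado (see Perfect, 1955), is that such a matrix is block triangular in any basis that begins with the deflated vectors. Our contribution is the observation that these two steps replace all of the matrix calculations in the original proof.

Section 2 fixes notation. Section 3 states the theorem and compares the two proofs. Appendix A discusses earlier work, and Appendix B.1 contains the entire proof.

## 2 Background

Vectors and matrices may be complex. We write $v^{\mathsf H}$ for the conjugate transpose, $\rho(A)$ for the spectral radius, and $\|\cdot\|$ for the $\ell^\infty$ norm and its induced matrix norm.

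**Policy Evaluation.** Fix a Markov decision process with $n$ states and discount factor $\gamma\in[0,1)$. A policy $\pi$ determines a reward vector $r^\pi\in\mathbb R^n$ and a row-stochastic matrix $P=\mathcal P^\pi$. Its value function is the unique solution of $V^\pi=r^\pi+\gamma PV^\pi$. We list the eigenvalues of $P$ with algebraic multiplicity, in any order such that $1=|\lambda_1|\ge\dots\ge|\lambda_n|$.

**Gelfand's formula.** Every square matrix satisfies $\rho(A)=\lim_{k\to\infty}\|A^k\|^{1/k}$ (Horn & Johnson, 2013, Corollary 5.6.14). Thus for each $\epsilon>0$ there is a constant $C_\epsilon$ such that

$$
\|A^k\|\le C_\epsilon(\rho(A)+\epsilon)^k\qquad\text{for all }k\ge0. \tag{3}
$$

This is the only cited result that our proof uses. The original proof uses it too.

## 3 Convergence of Deflated Dynamics Value Iteration

We recall the deflation matrices and the algorithm, and then state the rate.

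### 3.1 Matrix Deflation

Let $s\le n$. We call $E=\sum_{i=1}^s\lambda_iu_iv_i^{\mathsf H}$ a *rank-$s$ deflation matrix* of $P$ if

$$
v_i^{\mathsf H}u_j=\delta_{ij}\quad\text{and}\quad Pu_i-\lambda_iu_i\in\operatorname{span}(u_1,\dots,u_{i-1})\qquad\text{for }1\le i,j\le s. \tag{4}
$$

Each of the three constructions allowed by Lee et al. (2025) satisfies (4) by definition.

- **Hotelling's deflation** takes right eigenvectors $u_i$ and left eigenvectors $v_i$ with $v_i^{\mathsf H}u_j=\delta_{ij}$.
- **Wielandt's deflation** takes right eigenvectors $u_i$ and arbitrary vectors $v_i$ with $v_i^{\mathsf H}u_j=\delta_{ij}$.
- **Schur deflation** takes $u_i=v_i$ to be the $i$-th column of a unitary matrix $U$ such that $U^{\mathsf H}PU$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$.

### 3.2 Matrix Splitting

DDVI is the SOR iteration for the splitting $P=E+(P-E)$. Given $0<\alpha\le1$ and an initial vector $V^0$, it computes

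$$
\begin{aligned}
W^{k+1}&=(1-\alpha)V^k+\alpha r^\pi+\alpha\gamma(P-E)V^k,\\
V^{k+1}&=W^{k+1}+\sum_{i=1}^s\frac{\alpha\gamma\lambda_i}{1-\alpha\gamma\lambda_i}\,u_iv_i^{\mathsf H}W^{k+1}.
\end{aligned}\tag{5}
$$

The denominators are nonzero because $|\alpha\gamma\lambda_i|<1$.

### 3.3 Convergence Rate

The next two statements are Theorem 3.1 and the rate in Corollary 3.2 of Lee et al. (2025), under the single hypothesis (4).

**Theorem 3.1.** *Let $E$ be a rank-$s$ deflation matrix of $P$, let $0<\alpha\le1$, and put*

$$
\lambda=\max\left(\left\{\left|\frac{1-\alpha}{1-\alpha\gamma\lambda_i}\right|:1\le i\le s\right\}\cup\Big\{|1-\alpha+\alpha\gamma\lambda_j|:s<j\le n\Big\}\right).
$$

*For every $\epsilon>0$ there is a constant $C_\epsilon$, independent of $V^0$ and $k$, such that the iterates (5) satisfy*

$$
\|V^k-V^\pi\|\le C_\epsilon(\lambda+\epsilon)^k\,\|V^0-V^\pi\|\qquad\text{for all }k\ge0.
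$$

This conclusion is abbreviated as $\|V^k-V^\pi\|=\tilde O(\lambda^k\|V^0-V^\pi\|)$.

**Corollary 3.2.** *If $\alpha=1$ and $s<n$, then $\|V^k-V^\pi\|=\tilde O(|\gamma\lambda_{s+1}|^k\|V^0-V^\pi\|)$.*

The proof also shows that $\lambda$ cannot be lowered.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, we have $\lambda<1$, and some $V^0\in\mathbb R^n$ gives $\limsup_{k\to\infty}\|V^k-V^\pi\|^{1/k}=\lambda$.*

**Discussion.** The original proof (Lee et al., 2025, Appendix B.1) expresses the error through powers of

$$
(1-\alpha)(I-\alpha\gamma E)^{-1}+\alpha\gamma(P-E)(I-\alpha\gamma E)^{-1}
$$

and multiplies this matrix out twice. For Hotelling and Wielandt deflation, it uses a Jordan decomposition and first establishes the identity $(P-E)(I-\alpha\gamma E)^{-1}=P-E$. For Schur deflation, that identity acquires a correction term, which is carried through a second calculation.

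Our proof never forms this product, so it needs neither the identity nor the case distinction. It completes $u_1,\dots,u_s$ to a basis arbitrarily, and it does not assume the classical theorems on the spectrum of a deflated matrix.

## 4 Conclusion

The convergence rate of DDVI follows from the implicit recursion (2) and one block triangular form. The argument does not use the ordering of the eigenvalues, so Theorem 3.1 also holds when the deflated eigenvalues are not the dominant ones. It does need $P$ to be fixed, and it does not address rank-$s$ deflation for control, where the policy changes between iterations.

## Appendix A: Prior Works

**Deflation in value iteration.** The algorithm and the theorem are due to Lee et al. (2025), and theirs is the only earlier proof we know for general $s$ and $\alpha$. Bertsekas (1995) studied rank-one corrections of VI. The closest later work is D. Lee (2026), who obtains block triangular error dynamics for deflated Q-value iteration by separating the all-ones direction from its complement. That analysis treats control, with rank one and no relaxation.

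**Matrix deflation.** Brauer (1952) showed how a rank-one perturbation moves one eigenvalue and fixes the rest. McDonald & Paparella (2021) and Petrović (2023) give short proofs. Rado's extension to several eigenvectors appears in Perfect (1955), and versions for Schur vectors are in Saad (2011, Section 4.2) and Zhou (2011). Erhel et al. (1996) use an invariant subspace in a similar way to find the spectrum of a system preconditioned by deflation. Step 2 below is this standard argument, written out in full.

**Matrix splitting.** Young (1954) related the eigenvalues of classical SOR to those of the Jacobi iteration by keeping the unknown eigenvalue inside the splitting. Step 3 below borrows this device, with (4) in place of his assumption of consistent ordering. An early application of SOR to Markov decision processes is Reetz (1973).

## Appendix B: Proof of Theoretical Results

### B.1 Proof of Theorem 3.1

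**Step 1: the error recursion.** Applying $v_i^{\mathsf H}$ to the second line of (5) gives $v_i^{\mathsf H}V^{k+1}=v_i^{\mathsf H}W^{k+1}/(1-\alpha\gamma\lambda_i)$. That line therefore reads

$$
V^{k+1}=W^{k+1}+\alpha\gamma EV^{k+1}.
$$

This holds with any vector in place of $W^{k+1}$, so $I-\alpha\gamma E$ is onto and hence invertible. Substituting the first line of (5) and subtracting $V^\pi=(1-\alpha)V^\pi+\alpha(r^\pi+\gamma PV^\pi)$ gives (2). Thus $V^k-V^\pi=M^k(V^0-V^\pi)$, where the linear map $M$ sends $x$ to the unique solution $y$ of

$$
y=(1-\alpha)x+\alpha\gamma\big(Px+E(y-x)\big). \tag{6}
$$

**Step 2: a block form.** By (4), the vectors $u_1,\dots,u_s$ are linearly independent and $Eu_i=\lambda_iu_i$. Their span contains the range of $E$. In any basis of $\mathbb C^n$ that begins with them, (4) therefore gives

$$
P=\begin{bmatrix}R&*\\0&Q\end{bmatrix},\qquad
E=\begin{bmatrix}\operatorname{diag}(\lambda_1,\dots,\lambda_s)&*\\0&0\end{bmatrix},
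$$

where $R$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_s$. (If $s=n$, only the upper left blocks are present.) Since $\det(zI-P)=\det(zI-R)\det(zI-Q)$, the eigenvalues of $Q$ are $\lambda_{s+1},\dots,\lambda_n$. Hence, for every $\mu\in\mathbb C$,

$$
P+(\mu-1)E\quad\text{has eigenvalues}\quad\mu\lambda_1,\dots,\mu\lambda_s,\ \lambda_{s+1},\dots,\lambda_n. \tag{7}
$$

**Step 3: the eigenvalues of $M$.** Putting $y=\mu x$ in (6) shows that

$$
Mx=\mu x\quad\Longleftrightarrow\quad(\mu-1+\alpha)\,x=\alpha\gamma\big(P+(\mu-1)E\big)x.
$$

By (7), a solution $x\ne0$ exists if and only if

$$
\mu-1+\alpha=\alpha\gamma\mu\lambda_i\ \text{ for some }i\le s,\qquad\text{or}\qquad\mu-1+\alpha=\alpha\gamma\lambda_j\ \text{ for some }j>s.
$$

Solving for $\mu$ gives exactly the numbers (1). Therefore $\rho(M)=\lambda$, and (3) with $A=M$ proves the theorem. ∎

### B.2 Proof of Corollary 3.2

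For $\alpha=1$, the numbers (1) are $0$ for $i\le s$ and $\gamma\lambda_j$ for $j>s$. Hence $\lambda=|\gamma\lambda_{s+1}|$. ∎

### B.3 Proof of Corollary 3.3

We have $|1-\alpha\gamma\lambda_i|\ge1-\alpha\gamma>1-\alpha$ and $|1-\alpha+\alpha\gamma\lambda_j|\le1-\alpha+\alpha\gamma<1$, so $\lambda<1$.

Let $x$ be an eigenvector of $M$ whose eigenvalue has modulus $\lambda$. Then

$$
\lambda^k\|x\|=\|M^kx\|\le\|M^k\operatorname{Re}x\|+\|M^k\operatorname{Im}x\|.
$$

Hence at least one of the choices $V^0=V^\pi+\operatorname{Re}x$ and $V^0=V^\pi+\operatorname{Im}x$ gives $\limsup_k\|V^k-V^\pi\|^{1/k}\ge\lambda$. Theorem 3.1 gives the reverse inequality. ∎
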